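\documentclass[11pt]{amsart}
\usepackage{amssymb,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\mathord{\uparrow}}

\begin{document}

\title{Evidence-based choice beyond countable trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borhani and Green proved that a plan for choosing among finitely many alternatives, on a countably branching tree of evidential states, can be rationalized by conditional expected utility exactly when it obeys a one-step sure-thing principle. Two extensions and a converse are proved here, all for countably many alternatives. First, the rational plans are characterized on every evidential structure in which compatible states are comparable, whatever its cardinality or order type. Second, the almost surely rational plans, with ties allowed, are characterized for every discrete-time filtration and every prescribed prior. For standard Borel observations, it follows that an almost-sure form of the one-step principle suffices if the prior may be perturbed by an arbitrarily small amount. Conversely, among countable structures in which each state has finitely many less specific ones, only trees make the one-step principle equivalent to rationality.
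\end{abstract}

\maketitle

\section{Introduction}

Much of the appeal of Bayesian decision theory comes from the modesty of the principle on which \citet{Savage} based it: someone who would make the same choice however an inquiry turned out should be willing to make that choice now. How much this principle implies depends on how evidence is organized. \citet{BG} study that dependence in a theory where evidential states are merely ordered by specificity, and where a \emph{plan} selects an alternative in each of them. They call a plan \emph{immediate-dominance} (ID) \emph{consistent} if it obeys the principle with respect to the next piece of evidence. Their main theorem (proposition 3 of that article) is that ID consistency is equivalent to rationalizability by subjective conditional expected utility (SCEU rationality), provided that the alternatives are finite in number and the evidential states form a countably branching tree.

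That hypothesis on evidence has three parts. Evidence arrives in discrete steps, each step has countably many outcomes, and distinct outcomes exclude one another. Three questions correspond to those parts. (a) Which plans are rational when there need not be a next piece of evidence? (b) Which plans are rational when observations are real valued, and how does the answer change if the prior is given in advance? (c) Does the equivalence hold on any structure in which outcomes overlap?

Question (a) is answered in section \ref{sec:nested}, for all structures in which compatible states are comparable. Proposition \ref{p:nested} states that a plan on such a structure is SCEU rational if, and only if, the structure is a countable union of chains and the plan chooses at once any alternative that it is bound to choose eventually. The definition of rationality is that of Borhani and Green, and their theorem is a special case.

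Question (b) is answered in section \ref{sec:filt}. Borhani and Green (section 5.1) recognize the interest of real-valued observations but leave them aside. Conditional expectations must then be understood in the almost-sure sense. Proposition \ref{p:prior} characterizes the rational plans for any prescribed prior on any discrete-time filtration. For a plan without ties, the condition is that a rejected alternative always has positive conditional probability of being rejected forever. Proposition \ref{p:free} deduces that, for standard Borel observations, almost-sure ID consistency is necessary and sufficient when only the finite-horizon null events of the prior are prescribed.\footnote{The closest earlier results, besides those of Borhani and Green, are due to \citet{GP} and \citet{SY}. They are discussed in section \ref{sec:ante}, along with the sources of the ideas used in the proofs.}

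Question (c) is taken up in section \ref{sec:conv}. Borhani and Green give several examples in which the equivalence fails. Proposition \ref{p:conv} shows that it fails on \emph{every} countable structure, other than a tree, in which each state has finitely many less specific ones. Proposition \ref{p:pd} shows that, for finite structures and at least three alternatives, even the sure-thing principle for arbitrary partitions implies rationality only on trees. Section \ref{sec:end} contains remarks on earlier work, on state-independent utility, and on what is left open.

\section{Evidence and choice}

\subsection{Evidential structures and their embeddings}

The framework is that of \citet{BG}, with their specificity relation written as $\le$. Let $(\X,\le)$ be a partially ordered set of \emph{e-states}, where $x\le y$ means that $x$ is at least as specific as $y$. Two e-states are \emph{compatible} if they have a common lower bound. Otherwise, write $x\perp y$. The ordered set is an \emph{e-structure} if it has a greatest element $\rt$, has at least two elements, and is \emph{separative}:
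\begin{equation}\label{sep}
x\not\le y \implies \exists w\,[w\le x \text{ and } w\perp y].
\end{equation}
A \emph{leaf} is a minimal e-state. The \emph{children} of $x$ are the maximal elements of $\{y\mid y<x\}$, and they form the set $Y(x)$. Write $[x,y]=\{w\mid x\le w\le y\}$ and, for $C\subseteq\X$, write $\up C=\{y\mid y\ge x\text{ for some }x\in C\}$.

Call an e-structure \emph{nested} if compatible e-states are always comparable. Say that it has \emph{finite histories} if $\up\{x\}$ is finite for each $x$. A \emph{tree} is an e-structure with both properties.

An \emph{embedding} of $\X$ in a measurable space $(\Omega,\B)$ is a map $\e\colon\X\to\B\setminus\{\emptyset\}$ such that $\e(\rt)=\Omega$ and
\begin{gather}
\e(x)=\textstyle\bigcup_{y<x}\e(y)\quad\text{unless $x$ is a leaf},\label{emb1}\\
x\le y\iff\e(x)\subseteq\e(y),\qquad x\perp y\iff\e(x)\cap\e(y)=\emptyset.\label{emb2}
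\end{gather}

It is convenient to describe a sample point by the evidence that is true there. Call $F\subseteq\X$ a \emph{course} if $\rt\in F=\up F$, the members of $F$ are pairwise compatible, and each member that is not a leaf lies strictly above another member. In a nested e-structure, every course is a chain.

\begin{lemma}\label{l:course}
If $\e$ is an embedding, then $F_\omega=\{x\mid\omega\in\e(x)\}$ is a course for each $\omega$. Conversely, if $\langle F_\omega\rangle_{\omega\in\Omega}$ is a family of courses with union $\X$, then $\e(x)=\{\omega\mid x\in F_\omega\}$ defines an embedding in any $\sigma$ field that contains these sets.
\end{lemma}

\begin{proof}
The first assertion is immediate from the definition of an embedding. For the second, each $\e(x)$ is nonempty because the courses cover $\X$. The definition of a course gives $\e(\rt)=\Omega$, condition \eqref{emb1}, and both forward implications in \eqref{emb2}. If $x\not\le y$, then the e-state $w$ in \eqref{sep} satisfies $\emptyset\ne\e(w)\subseteq\e(x)\setminus\e(y)$. If $w$ is a common lower bound of $x$ and $y$, then $\emptyset\ne\e(w)\subseteq\e(x)\cap\e(y)$.
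\end{proof}

\subsection{Plans, consistency, and rationality}

Throughout, the set $A$ of alternatives is countable (possibly finite) and has at least two members. All measures are countably additive. A \emph{plan} is a function $\zeta\colon\X\to A$. It is \emph{ID consistent} if $\zeta(x)=a$ whenever $Y(x)\neq\emptyset$ and $\zeta(y)=a$ for all $y\in Y(x)$. It is \emph{SCEU rational} if there are an embedding $\e$ in a probability space $(\Omega,\B,\pi)$ and, for each $a\in A$, a bounded measurable function $u_a$, such that
\begin{equation}\label{sceu}
a\ne\zeta(x)\implies\int_{\e(x)}u_a\,d\pi<\int_{\e(x)}u_{\zeta(x)}\,d\pi .
\end{equation}
This condition forces $\pi(\e(x))>0$ for every $x$.

\section{Nested evidential structures}\label{sec:nested}

\subsection{Why ID consistency must be replaced}

An agent who is waiting for something to happen learns continually, and has no next e-state.

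\begin{example}\label{x:alarm}
An alarm can ring only at a rational time in $(0,1)$. For real $t\in[0,1)$, let $x_t$ be the evidence that it has not rung by time $t$. For rational $q\in(0,1)$, let $z_q$ be the evidence that it has rung at $q$. Order these e-states as the sets $\mathbb{Q}\cap(t,1)$ and $\{q\}$ are ordered by inclusion. The result is an uncountable, nested e-structure. No e-state has a child, so every plan is ID consistent.
\end{example}

The appropriate condition refers to entire courses. Call a plan \emph{eventual-dominance} (ED) \emph{consistent} if
\begin{equation}\label{ed}
\begin{gathered}
\text{whenever $a\ne\zeta(x)$, there is a course $F$ containing $x$}\\
\text{such that $\zeta(y)\ne a$ for all $y\in F$ with $y\le x$.}
\end{gathered}
\end{equation}
Equivalently, if $a$ would be chosen sooner or later however the evidence developed from $x$, then $a$ is chosen at $x$.

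\subsection{Characterization of SCEU rationality}

\begin{proposition}\label{p:nested}
A plan on a nested e-structure $\X$ is SCEU rational if, and only if, it is ED consistent and $\X$ is a union of countably many chains. In that case, it has a rationalization on a countable sample space.
\end{proposition}

On a tree, ED consistency is the same as ID consistency. A course that contains a non-leaf contains one of its children, which gives one implication. For the other, ID consistency permits one to pass repeatedly to a child at which $a$ is not chosen, forever or until a leaf is reached. Also, a tree is a countable union of chains exactly when it is countably branching. Thus proposition \ref{p:nested} contains the theorem of Borhani and Green.

The proof uses two lemmas. Lemma \ref{l:meas} accounts for the condition on chains. Lemma \ref{l:test} reduces the possibly uncountable set of inequalities \eqref{sceu} to countably many tasks.

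\begin{lemma}\label{l:meas}
Let $\X$ be nested. Every maximal chain is a course, and the following are equivalent.
\begin{enumerate}
\item[(i)] $\X$ is a union of countably many chains.
\item[(ii)] $\X$ has an embedding in a probability space such that $m(x)=\pi(\e(x))$ is positive for every $x$.
\end{enumerate}
Under these conditions, $m$ is strictly increasing, every set of pairwise incompatible e-states is countable, and every nonempty chain contains a nondecreasing cofinal sequence and a nonincreasing coinitial sequence.
\end{lemma}

\begin{proof}
Let $C$ be a maximal chain. An e-state above a member of $C$ is compatible, hence comparable, with every member of $C$. So $C=\up C$. By maximality, a least member of $C$ must be a leaf. Thus $C$ is a course.

Given (i), cover $\X$ by maximal chains $C_0,C_1,\dotsc$. Lemma \ref{l:course}, with $\Omega=\Nat$ and a probability that is positive at each point, yields (ii).

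Given (ii), fix $n\ge2$ and put $\X_n=\{x\mid m(x)>1/n\}$. A pairwise incompatible subset of $\X_n$ has fewer than $n$ members. Choose one, $\{x_1,\dotsc,x_k\}$, of greatest size. Each member of $\X_n$ is compatible, hence comparable, with some $x_i$. The members comparable with a given $x_i$ form a chain. Indeed, two incomparable ones would be incompatible, so both would lie below $x_i$, and they could replace $x_i$ to form a larger pairwise incompatible set. Hence $\X_n$ is a union of $k$ chains, and (i) follows.

If $x<y$, then \eqref{sep} supplies $w\le y$ with $w\perp x$, so $m(y)\ge m(x)+m(w)>m(x)$. Every chain is therefore order isomorphic to a set of real numbers, which gives the two sequences. Finally, a family of disjoint events of positive probability is countable.
\end{proof}

\begin{lemma}\label{l:test}
Let $\X$ be nested and a countable union of chains, and let $\zeta$ be ED consistent. There is a countable set $T\subseteq\{(x,a)\mid a\ne\zeta(x)\}$ such that, whenever $a\ne\zeta(y)$, some $(x,a)\in T$ satisfies $x\le y$ and $a\notin\zeta([x,y])$.
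\end{lemma}

\begin{proof}
Since $A$ is countable, it is enough to treat one alternative, $a$. Cover $\X$ by maximal chains $C_0,C_1,\dotsc$, and take $m$ from lemma \ref{l:meas}. A \emph{run} of $C_k$ is a set with at least two members that is maximal among the order-convex subsets of $C_k$ on which $a$ is never chosen. The images under $m$ of distinct runs of $C_k$ span disjoint, nondegenerate intervals. So there are countably many runs. Choose a coinitial sequence in each run, and place $(x,a)$ in $T$ for every term $x$. Also place $(z,a)$ in $T$ for each leaf $z$ with $\zeta(z)\ne a$. Leaves are pairwise incompatible, so $T$ is countable.

Suppose that $a\ne\zeta(y)$. If $y$ is a leaf, take $x=y$. Otherwise the course given by \eqref{ed} at $(y,a)$ contains some $z<y$, and $a\notin\zeta([z,y])$. Some $C_k$ contains $z$, and so contains $[z,y]$. Thus $y$ belongs to a run. Take a term $x\le y$ of the sequence chosen for that run. Then $[x,y]$ lies within the run.
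\end{proof}

\begin{proof}[Proof of proposition \ref{p:nested}]
Suppose that $\zeta$ is SCEU rational. By lemma \ref{l:meas}, $\X$ is a countable union of chains. Assume that \eqref{ed} fails at $(x,a)$, and put $b=\zeta(x)$ and $S=\{y\le x\mid\zeta(y)=a\}$. Every course containing $x$ meets $S$, so $\e(x)=\bigcup_{y\in S}\e(y)$ by lemma \ref{l:course}.

Call two members of $S$ equivalent if they have a common upper bound in $S$. This relation is transitive because $\X$ is nested. Inequivalent members are incomparable, hence incompatible, so there are countably many classes. If $y$ belongs to class $K$, then $S\cap\up\{y\}$ is a chain that is cofinal in $K$. Let $\langle y_n\rangle$ be a nondecreasing cofinal sequence in it. The event $E_K=\bigcup_{w\in K}\e(w)$ is the increasing union of the $\e(y_n)$, so
\[
\int_{E_K}(u_a-u_b)\,d\pi=\lim_n\int_{\e(y_n)}(u_a-u_b)\,d\pi\ge0 .
\]
The events $E_K$ partition $\e(x)$. Summing over them contradicts \eqref{sceu}.

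Conversely, suppose that the two conditions hold, and take $T$ from lemma \ref{l:test}. For $i=(x,a)\in T$, define
\[
I_i=\up\{g\ge x\mid\zeta(g)=a\}.
\]
This is the part of the history of $x$ that is complete by the time $a$ ceases to be chosen. Put $A_i=\{a\}$ if $I_i=\emptyset$, and $A_i=A$ otherwise. For each $b\in A_i$, there is a course $F_{i,b}$ such that
\begin{equation}\label{star}
I_i\subseteq F_{i,b}\quad\text{and}\quad b\notin\zeta(F_{i,b}\setminus I_i).
\end{equation}
It is chosen as follows.
\begin{itemize}
\item If $b=a$, take the course given by \eqref{ed} at $(x,a)$. It contains $\up\{x\}$. Any member at which $a$ is chosen lies above $x$, and so belongs to $I_i$.
\item If $b\ne a$ and $I_i$ has no least member, then $I_i$ is itself a course. Take $F_{i,b}=I_i$.
\item If $b\ne a$ and $I_i$ has a least member $g$, then $\zeta(g)=a$. Take the course given by \eqref{ed} at $(g,b)$.
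\end{itemize}
If $a\ne\zeta(y)$, then the pair $i=(x,a)$ supplied by lemma \ref{l:test} satisfies
\begin{equation}\label{hit}
y\in F_{i,a}\setminus I_i .
\end{equation}
In particular, the chosen courses cover $\X$. By lemma \ref{l:course}, they define an embedding $\e$ in the power set of the countable set $\Omega=\{(i,b)\mid i\in T,\ b\in A_i\}$.

Choose positive, summable weights $\langle\alpha_i\rangle_{i\in T}$ and $\langle\beta_b\rangle_{b\in A}$, scaled so that $\pi(\{(i,b)\})=\alpha_i\beta_b$ defines a probability on $\Omega$. Let $u_b$ equal $-1/\beta_b$ at the points with second coordinate $b$, and $0$ elsewhere. Since $y\in I_i$ implies $A_i=A$, the first part of \eqref{star} gives
\[
\int_{\e(y)}u_b\,d\pi=-\sum_{i:\ y\in I_i}\alpha_i\;-\sum_{i:\ b\in A_i,\ y\in F_{i,b}\setminus I_i}\alpha_i .
\]
The first sum does not depend on $b$. The second is zero if $b=\zeta(y)$, by \eqref{star}, and is positive otherwise, by \eqref{hit}. Thus \eqref{sceu} holds.
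\end{proof}

\begin{claim}
If $A$ is finite, then a plan on the e-structure of example \ref{x:alarm} is SCEU rational if, and only if, for each $t$, the function $s\mapsto\zeta(x_s)$ is constant on some interval $[t,t+\delta)$.
\end{claim}

\begin{proof}
The e-structure consists of one chain and countably many leaves, and \eqref{ed} holds automatically at a leaf. A course containing $x_t$ contains $x_s$ for all $s$ in some interval $[t,t+\delta)$. Moreover, $\{x_s\mid s<t+\delta\}$ is itself a course. So \eqref{ed} says that each $a\ne\zeta(x_t)$ is avoided on some such interval. Take the shortest of these finitely many intervals.
\end{proof}

\section{Uncountably branching tree plans}\label{sec:filt}

\subsection{Reformulating rationality}

By proposition \ref{p:nested}, no plan on an uncountably branching tree satisfies \eqref{sceu}. The obstacle is that uncountably many disjoint events cannot all have positive probability. It is removed in the usual way, by conditioning on $\sigma$ fields.

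Let $(\Omega,\B)$ be a measurable space with a filtration $\B_0\subseteq\B_1\subseteq\dotsb\subseteq\B$. In this section, a \emph{plan} is a sequence of nonempty sets $\zeta_n(\omega)\subseteq A$ such that $\{a\in\zeta_n\}\in\B_n$ for all $a$ and $n$. Ties are thus allowed. For a probability $\pi$ on $\B$, call the plan \emph{$\pi$-rational} if there are bounded measurable functions $u_a$ such that, for every $n$,
\begin{equation}\label{pirat}
\zeta_n=\operatorname*{arg\,max}_{a\in A}\E_\pi[u_a\mid\B_n]\qquad\text{almost surely (a.s.)}.
\end{equation}

\subsection{Rationality under a prescribed prior}

Let $N^a_n$ be the event that $a\notin\zeta_k$ for all $k\ge n$, and put $h^a_n=\pi(N^a_n\mid\B_n)$.

\begin{proposition}\label{p:prior}
A plan is $\pi$-rational if, and only if, for all $n$, $a$, and $b$,
\begin{align}
h^a_n&>0&&\text{a.s.\ on }\{a\notin\zeta_n\},\label{c1}\\
\zeta_n&\subseteq\zeta_{n+1}&&\text{a.s.\ on }\{\pi(b\in\zeta_{n+1}\mid\B_n)=1\}.\label{c2}
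\end{align}
If every $\zeta_n$ is single valued, then \eqref{c1} alone is necessary and sufficient.
\end{proposition}

Condition \eqref{c1} is the probabilistic form of ED consistency. Condition \eqref{c2} says that, if some alternative is sure to be optimal after the next observation, then that observation cannot break a tie.

The construction resembles the one used for proposition \ref{p:nested}. At each date, every alternative is assessed a penalty that is payable only if it is never chosen again. The penalties are scaled to have equal conditional expectations at that date, so they do not disturb current or earlier comparisons. The following lemma keeps their totals bounded.

\begin{lemma}\label{l:weights}
For $k\in\Nat$ and $a\in A$, let $q^a_k\colon\Omega\to[0,1]$ be $\B_k$-measurable, and put $\Gamma_k=\{q^a_k>0\text{ for all }a\}$. There are nonnegative, $\B_k$-measurable functions $\alpha_k$ and $w^a_k$ such that $w^a_kq^a_k=\alpha_k$, each $w^a_k$ is a.s.\ positive on $\Gamma_k$, and $\sum_kw^a_k$ is bounded for each $a$.
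\end{lemma}

\begin{proof}
Identify $A$ with an initial segment of $\Nat$. Choose constants $\varepsilon_{k,a}>0$ with $\pi(0<q^a_k<\varepsilon_{k,a})\le2^{-a}$. Define
\[
\delta_k=2^{-k}\min_{a\in A,\ a\le k}\varepsilon_{k,a},\qquad
\alpha_k=\delta_k\inf_{a\in A}\frac{q^a_k}{\varepsilon_{k,a}} .
\]
Off $\Gamma_k$, $\alpha_k=0$. At almost every point of $\Gamma_k$, only finitely many of the ratios are below $1$, by the Borel--Cantelli lemma, and so $\alpha_k>0$. Put $w^a_k=\alpha_k/q^a_k$ on $\Gamma_k$ and $w^a_k=0$ elsewhere. Then $w^a_k$ is at most the constant $\delta_k/\varepsilon_{k,a}$, which is at most $2^{-k}$ when $k\ge a$.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:prior}]
Suppose that \eqref{pirat} holds, and write $M^a_n=\E_\pi[u_a\mid\B_n]$. Consider $G=\{b\in\zeta_n,\ a\notin\zeta_n,\ h^a_n=0\}\in\B_n$. Let $G_k\in\B_k$ be the part of $G$ on which $k$ is the first date after $n$ with $a\in\zeta_k$. These events partition $G$ up to a null set, so
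\[
\int_G(M^a_n-M^b_n)\,d\pi=\int_G(u_a-u_b)\,d\pi=\sum_{k>n}\int_{G_k}(M^a_k-M^b_k)\,d\pi\ge0 .
\]
The first integrand is a.s.\ negative on $G$, so $G$ is null. Taking the union over $b$ proves \eqref{c1}.

Next let $G=\{a\in\zeta_n,\ \pi(b\in\zeta_{n+1}\mid\B_n)=1\}$. The function $M^b_{n+1}-M^a_{n+1}$ is a.s.\ nonnegative on $G$, while its integral over $G$ equals $\int_G(M^b_n-M^a_n)\,d\pi\le0$. It therefore vanishes a.s.\ on $G$, and $a\in\zeta_{n+1}$ a.s.\ there. This proves \eqref{c2}.

Conversely, assume \eqref{c1} and \eqref{c2}. Apply lemma \ref{l:weights} to
\[
q^a_k=\pi(N^a_{k+1}\mid\B_k)=\E_\pi[h^a_{k+1}\mid\B_k].
\]
On $\{q^b_k=0\}\in\B_k$, it is a.s.\ true that $h^b_{k+1}=0$, and hence that $b\in\zeta_{k+1}$, by \eqref{c1}. Condition \eqref{c2} then gives
\begin{equation}\label{flat}
\zeta_k\subseteq\zeta_{k+1}\quad\text{a.s.\ off }\Gamma_k .
\end{equation}
Define bounded functions by
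\begin{equation}\label{util}
u_a=-\one_{N^a_0}-\sum_{k\ge0}w^a_k\,\one_{N^a_{k+1}} .
\end{equation}
Fix $n$. For $k\ge n$, conditioning first on $\B_k$ shows that the $k$th summand has conditional expectation $\E_\pi[\alpha_k\mid\B_n]$. For $j\le n$, let $J^a_j$ be the indicator of the event that $a\notin\zeta_i$ whenever $j\le i<n$. It is $\B_n$-measurable, and $\one_{N^a_j}=J^a_j\one_{N^a_n}$. Therefore
\[
\E_\pi[u_a\mid\B_n]=-\sum_{k\ge n}\E_\pi[\alpha_k\mid\B_n]-h^a_nW^a_n,
\qquad W^a_n=J^a_0+\sum_{k<n}w^a_kJ^a_{k+1}.
\]
The first term is finite and does not depend on $a$. As $\zeta_n$ is nonempty, it remains to show that, a.s., $h^a_nW^a_n$ is zero for $a\in\zeta_n$ and positive for $a\notin\zeta_n$.

If $a\in\zeta_n$, then $h^a_n=0$. If $a\notin\zeta_n$, then $h^a_n>0$ by \eqref{c1}. In that case, if $a$ has never been chosen, then $W^a_n\ge J^a_0=1$. Otherwise let $k<n$ be the last date with $a\in\zeta_k$. Then $J^a_{k+1}=1$ and $\zeta_k\not\subseteq\zeta_{k+1}$. By \eqref{flat}, the sample point lies in $\Gamma_k$, so $W^a_n\ge w^a_k>0$. Only countably many null sets have been discarded, and \eqref{pirat} follows.

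Finally, let the plan be single valued and satisfy \eqref{c1}. On the event in \eqref{c2}, $h^b_n=0$ a.s., so $\zeta_n=\{b\}=\zeta_{n+1}$ a.s.\ there.
\end{proof}

\subsection{ID consistency suffices when the prior may be perturbed}

Now let $\Omega=\prod_{n\ge1}S_n$, where each $S_n$ is a standard Borel space such as $\mathbb{R}$. Let $\B$ be the product $\sigma$ field, and let $\B_n$ be generated by the first $n$ coordinates. A reference probability $\lambda$ specifies which sets of finite histories are negligible. Call $\pi$ \emph{locally equivalent} to $\lambda$ if the two have the same null sets in each $\B_n$. Define
\[
D_n=\{a\mid\lambda(a\in\zeta_{n+1}\mid\B_n)=1\},
\]
the set of alternatives that are sure to be chosen at the next date. Call the plan \emph{ID consistent relative to $\lambda$} if, for every $n$, $\zeta_n=D_n$ holds $\lambda$-a.s.\ on $\{D_n\ne\emptyset\}$.

\begin{proposition}\label{p:free}
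In this setting, a plan is $\pi$-rational for some $\pi$ locally equivalent to $\lambda$ if, and only if, it is ID consistent relative to $\lambda$. In that case, for any $\varepsilon\in(0,1)$, $\pi$ can be chosen so that $|\pi(B)-\lambda(B)|\le\varepsilon$ for all $B\in\B$.
\end{proposition}

\begin{proof}
Up to null sets, $\{a\in D_n\}$ is the largest $G\in\B_n$ for which $G\cap\{a\notin\zeta_{n+1}\}$ is null. So $D_n$ is unchanged if $\lambda$ is replaced by a locally equivalent $\pi$. For such $\pi$, condition \eqref{c1} implies that $D_n\subseteq\zeta_n$ a.s., and condition \eqref{c2} is equivalent to $\zeta_n\subseteq D_n$ holding a.s.\ on $\{D_n\ne\emptyset\}$. By proposition \ref{p:prior}, necessity follows, and for sufficiency it is enough to find a suitable $\pi$ that satisfies \eqref{c1}.

Let $\kappa_k(x,\cdot)$ be a regular conditional distribution, under $\lambda$, of coordinate $k+1$ given the history $x$ of the first $k$ coordinates.\footnote{Two standard facts are used. A random element of a standard Borel space has a regular conditional distribution given any other random element. Any sequence of transition kernels determines a unique probability on the product space (the Ionescu Tulcea theorem). See \citet[theorems 6.3 and 6.17]{Kal}.} Put $E^a_k(x)=\{s\mid a\notin\zeta_{k+1}(x,s)\}$. Let $\kappa^a_k(x,\cdot)$ be $\kappa_k(x,\cdot)$ conditioned on $E^a_k(x)$ if that set has positive $\kappa_k(x,\cdot)$-probability, and be $\kappa_k(x,\cdot)$ otherwise. Let $\pi^{n,a}$ be the probability with transition kernels $\kappa_k$ for $k<n$ and $\kappa^a_k$ for $k\ge n$. It equals $\lambda$ on $\B_n$. By induction on $k$, it is absolutely continuous with respect to $\lambda$ on each $\B_k$.

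ID consistency gives $D_k\subseteq\zeta_k$ $\lambda$-a.s. Thus $\kappa_k(x,E^a_k(x))>0$ for $\lambda$-almost every $x$ with $a\notin\zeta_k(x)$, and so for $\pi^{n,a}$-almost every such $x$. It follows that $\pi^{n,a}(a\notin\zeta_k,\ a\in\zeta_{k+1})=0$ for $k\ge n$. Consequently
\begin{equation}\label{stay}
\pi^{n,a}(G\cap N^a_n)=\lambda(G)\quad\text{if }G\in\B_n\text{ and }G\subseteq\{a\notin\zeta_n\}.
\end{equation}
Take positive numbers $c_{n,a}$ with sum $1$, and define
\[
\pi=(1-\varepsilon)\lambda+\varepsilon\sum_{n,a}c_{n,a}\pi^{n,a}.
\]
This probability is locally equivalent to $\lambda$ and is within $\varepsilon$ of it. The event $G=\{a\notin\zeta_n,\ \pi(N^a_n\mid\B_n)=0\}$ satisfies $\pi(G\cap N^a_n)=0$. By \eqref{stay}, $\lambda(G)=0$, and hence $\pi(G)=0$. That is condition \eqref{c1}.
\end{proof}

The perturbation cannot be dispensed with.

\begin{example}\label{x:gauss}
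A real parameter $\theta$ has distribution $\rho$. Given $\theta$, the observations are independent and normal, with mean $\theta$ and variance $1$. Let $\lambda$ be their joint distribution. The plan chooses $a$ if the sum of the observations so far is nonnegative, and $b$ otherwise, where $A=\{a,b\}$.
\end{example}

\begin{claim}
The plan of example \ref{x:gauss} is ID consistent relative to $\lambda$ for every $\rho$. It is $\lambda$-rational if, and only if, $\rho$ gives positive probability to both $(-\infty,0)$ and $(0,\infty)$.
\end{claim}

\begin{proof}
The next sum can always have either sign, so $D_n=\emptyset$. Every posterior distribution of $\theta$ has the same null sets as $\rho$. If $\theta\le0$, the partial sums are a.s.\ unbounded below. If $\theta>0$, they are a.s.\ bounded below, and since the next observation can be arbitrarily large, a nonnegative sum stays nonnegative forever with positive probability. So \eqref{c1} holds for the alternative $b$ exactly when $\rho((0,\infty))>0$. The argument for $a$ is symmetric.
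\end{proof}

\section{Overlapping evidence}\label{sec:conv}

\subsection{The equivalence characterizes trees}

Plans are again functions $\X\to A$, and rationality is again defined by \eqref{sceu}.

\begin{proposition}\label{p:conv}
Fix $A$, and let $\X$ be a countable e-structure with finite histories. The ID-consistent plans coincide with the SCEU-rational plans if, and only if, $\X$ is a tree.
\end{proposition}

The difficulty is that $\X$ may have no leaves, and that the embedding is not given. The proof therefore works with the space $\Omega^*$ of all courses. Lemma \ref{l:two} translates the two directions of the equivalence into statements about signed measures on that space. Lemma \ref{l:anti} combines them to show that no course properly contains another. A compactness argument then completes the proof.

Assume for this subsection that $\X$ is countable and has finite histories. Whenever $y<x$, some child of $x$ lies weakly above $y$. By \eqref{sep}, it follows that a non-leaf has at least two children. A \emph{branch} is a sequence that starts at $\rt$, passes at each step to a child, and either is infinite or ends at a leaf. Every finite chain lies on a branch, and $\up C$ is a course for each branch $C$. Fix distinct alternatives $a$ and $b$, and define
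\begin{equation}\label{zc}
\zeta_C(x)=b\ \text{ if }x\in C,\qquad\zeta_C(x)=a\ \text{ if }x\notin C.
\end{equation}
A non-leaf on $C$ has a child on $C$, and every non-leaf has a child off $C$. So each non-leaf agrees with one of its children, and $\zeta_C$ is ID consistent.

As a subset of $\{0,1\}^\X$, $\Omega^*$ is defined by countably many conditions, each open or closed. It is thus a $G_\delta$ set, and so a Polish space.\footnote{See \citet[theorem 3.11]{Kec}. Also used below is theorem 17.11 of that book: for a finite Borel measure on a Polish space, the measure of a Borel set is the supremum of the measures of its compact subsets.} The sets $\e^*(x)=\{F\in\Omega^*\mid x\in F\}$ are closed in $\Omega^*$ and generate its Borel $\sigma$ field. By lemma \ref{l:course}, $\e^*$ is an embedding. For a finite signed Borel measure $\nu$ on $\Omega^*$, abbreviate $\nu(\e^*(x))$ to $\nu(x)$.

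\begin{lemma}\label{l:two}
Suppose that the ID-consistent and SCEU-rational plans coincide.
\begin{enumerate}
\item[(i)] If $\nu$ is a finite signed measure, $x$ is not a leaf, and $\nu(x)>0$, then $\nu(y)>0$ for some $y\in Y(x)$.
\item[(ii)] For each branch $C$, there is a finite signed measure $\mu_C$ with $\mu_C(x)>0$ for $x\in C$ and $\mu_C(x)<0$ for $x\notin C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails at $\nu$ and $x$. A countable mixture of point masses gives a probability $\sigma$ with $\sigma(y)>0$ for all $y$. Choose $\varepsilon>0$ so that $\nu'=\nu-\varepsilon\sigma$ is positive at $x$ and nonzero at every e-state. This is possible because the second requirement excludes only countably many values. Let $\pi$ be the normalization of $|\nu'|$. Put $u_b=d\nu'/d|\nu'|$, $u_a=0$, and $u_c=-1$ for every other alternative $c$. These rationalize the plan that chooses $b$ where $\nu'$ is positive and $a$ elsewhere. That plan chooses $b$ at $x$ and $a$ throughout $Y(x)$, so it is not ID consistent. This is a contradiction.

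For (ii), take a rationalization of $\zeta_C$. The map $\omega\mapsto F_\omega$ of lemma \ref{l:course} is measurable, since the preimage of $\e^*(x)$ is $\e(x)$. Let $\mu_C$ be the image of $(u_b-u_a)\,d\pi$ under that map.
\end{proof}

\begin{lemma}\label{l:anti}
Under the hypothesis of lemma \ref{l:two}, no course properly contains another. In particular, $\up D$ is the only course that contains a branch $D$.
\end{lemma}

\begin{proof}
Suppose that $F\subsetneq G$ are courses. Since histories are finite, $G\setminus F$ has a maximal member $y$, and $y\ne\rt$ is a child of some $x$. Then $x\in G$, and so $x\in F$ by maximality. The difference of point masses $\delta_F-\delta_G$ has value $0$ at $x$, value $-1$ at $y$, and a nonpositive value at every e-state. Let $C$ be a branch through $x$ and $y$. The other children of $x$ are not on $C$. Hence, for small $\varepsilon>0$, the measure $\delta_F-\delta_G+\varepsilon\mu_C$ is positive at $x$ and negative throughout $Y(x)$. This contradicts lemma \ref{l:two}(i).
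\end{proof}

\begin{proof}[Proof of proposition \ref{p:conv}]
On a countable tree, the two classes of plans coincide by proposition \ref{p:nested}. Suppose that they coincide although $\X$ is not a tree. Then there are incomparable $p$ and $q$ with a common lower bound $y$. Let $C$ be a branch through $p$ and $y$, and write $\mu=\mu_C=\mu^+-\mu^-$. Since $q\notin C$, we have $\mu(\rt)>0>\mu(q)$. Therefore $\mu^+(\Omega^*\setminus\e^*(q))>0$.

Approximating from within the two parts of a Hahn decomposition, choose disjoint compact sets $K$ and $L$ such that
\[
K\cap\e^*(q)=\emptyset\qquad\text{and}\qquad\mu^-(\Omega^*\setminus L)<\mu^+(K).
\]
Define $\nu(B)=\mu^+(B\cap K)-\mu^-(B\setminus L)$. Then $\nu(\rt)>0$. Repeated use of lemma \ref{l:two}(i) produces a branch $D$ with $\nu(d)>0$ for every $d\in D$.

The sets $\e^*(d)\cap K$ are nonempty and compact, and they decrease along $D$. So they have a common point. By lemma \ref{l:anti}, $\bigcap_{d\in D}\e^*(d)=\{\up D\}$. Hence $\up D\in K$, which implies that $q\notin\up D$ and $\up D\notin L$. By compactness of $L$, $\e^*(d)\cap L=\emptyset$ from some term of $D$ onward.

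Among those terms, choose $d$ that is not strictly above $y$. This can be done because $\up\{y\}$ is finite, while $D$ is infinite or ends at a leaf. If $d\le y$ held, then $q$ would belong to $\up D$. So $d$ is incomparable with $y$, and $d\notin C$. But then
\[
0<\nu(d)=\mu^+(\e^*(d)\cap K)-\mu^-(\e^*(d))\le\mu(d)<0,
\]
a contradiction.
\end{proof}

\subsection{With three alternatives, partition dominance suffices only on trees}

Let $\X$ be finite. By \citet[proposition 1]{BG}, each e-state can be identified with the set of leaves below it, so that $\le$ becomes inclusion and $\perp$ becomes disjointness. Following those authors, call a plan \emph{partition-dominance} (PD) \emph{consistent} if $\zeta(x)=a$ whenever $x$ is a disjoint union of e-states at which $a$ is chosen.

\begin{proposition}\label{p:pd}
Let $\X$ be a finite e-structure.
\begin{enumerate}
\item[(i)] Every ID-consistent plan is SCEU rational if, and only if, $\X$ is a tree.
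\item[(ii)] If $A$ has at least three members, then every PD-consistent plan is SCEU rational if, and only if, $\X$ is a tree.
\end{enumerate}
\end{proposition}

\begin{proof}
On a tree, the children of a non-leaf partition it. So PD consistency implies ID consistency, which implies SCEU rationality. Suppose from now on that $\X$ is not a tree.

Under any embedding, $\e(x)$ is the disjoint union of the images of the leaves in $x$, by \eqref{emb1} and \eqref{emb2}. For any rationalization, therefore, $\mu(x)=\int_{\e(x)}(u_a-u_b)\,d\pi$ extends to an additive function on sets of leaves. It is positive where $a$ is chosen and negative where $b$ is chosen.

For (i), take incomparable $p$ and $q$ with a common leaf, and a branch $C$ through $p$ and that leaf. The ID-consistent plan \eqref{zc} chooses $a$ at $q$ and at every leaf outside $q$, but it chooses $b$ at $\rt$. This is impossible if $\mu$ is additive.

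For (ii), say that $x$ and $y$ \emph{cross} if $P=x\setminus y$, $Q=y\setminus x$, and $R=x\cap y$ are all nonempty. Choose a crossing pair that minimizes the size of $U=x\cup y$ and, subject to that, minimizes $|x|+|y|$. An e-state properly contained in $x$ lies within $P$ or within $R$, since otherwise it would cross $y$ and contradict minimality. Likewise, an e-state properly contained in $y$ lies within $Q$ or within $R$. Let $a$, $b$, and $c$ be distinct alternatives.

Suppose first that $U$ is an e-state. Choose $a$ at $x$ and at $y$, choose $c$ at the e-states contained in $P\cup Q$, and choose $b$ elsewhere. Consider a partition of an e-state $w$ into at least two parts with a common choice. That choice is not $a$, since $x$ meets $y$. If it is $c$, then $w\subseteq P\cup Q$, so $\zeta(w)=c$. If it is $b$, then no part lies within $P\cup Q$. So $w$ is neither $x$, nor $y$, nor a subset of $P\cup Q$, and $\zeta(w)=b$. The plan is thus PD consistent. It chooses $b$ at $U$ and at each leaf in $R$, so a rationalization would give
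\[
0<\mu(x)+\mu(y)=\mu(U)+\mu(R)<0 .
\]

Suppose instead that $U$ is not an e-state. Then the following cases are mutually exclusive:
\[
\zeta(w)=\begin{cases}
a&\text{if }w\subseteq Q\text{ or }x\subseteq w\subseteq U,\\
b&\text{if }w\subseteq P\text{ or }y\subseteq w\subseteq U,\\
c&\text{otherwise.}
\end{cases}
\]
Each of the first two conditions is preserved under unions. By symmetry, PD consistency will follow if no $w$ with $\zeta(w)=a$ can be partitioned into e-states at which $c$ is chosen. This is clear if $w\subseteq Q$. If $x\subseteq w\subsetneq U$, let $v$ be a part that meets $P$. By minimality of $U$, $v$ does not cross $x$. Either $v\supseteq x$, and then $\zeta(v)=a$, or $v\subsetneq x$, and then $v\subseteq P$ and $\zeta(v)=b$. So the plan is PD consistent. A rationalization would give
\[
0<\mu(x)+\mu(Q)=\mu(y)+\mu(P)<0 .\qedhere
\]
\end{proof}

The third alternative in (ii) is needed. This is shown by the censored reports with which Borhani and Green motivate their theory.

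\begin{example}\label{x:int}
After $n\ge2$ coins have been tossed, an agent learns lower bounds on the numbers of heads and of tails. In terms of the number of heads, the e-states are the intervals $x_{ij}=\{i,\dotsc,j-1\}$ for $0\le i<j\le n+1$. They do not form a tree.
\end{example}

\begin{claim}
If $A=\{a,b\}$, then every PD-consistent plan on the e-structure of example \ref{x:int} is SCEU rational.
\end{claim}

\begin{proof}
For $i<j$, draw an arrow from $i$ to $j$ if $\zeta(x_{ij})=a$, and from $j$ to $i$ otherwise. A cyclic triangle on $i<j<k$ would mean that $\zeta(x_{ij})=\zeta(x_{jk})\ne\zeta(x_{ik})$, contrary to PD consistency. So the arrows form a strict linear order, and some real function $\varphi$ increases strictly along them. Give the leaves equal probability, and put $u_b=0$ and $u_a(i)=\varphi(i+1)-\varphi(i)$. The integral of $u_a$ over $x_{ij}$ has the sign of $\varphi(j)-\varphi(i)$, as required.
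\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{Antecedent results and methods}\label{sec:ante}

That a consistency condition on contingent plans characterizes maximization of conditional expected utility was shown by \citet{GP}, who allowed plans to be multi-valued. The condition in proposition \ref{p:free} is an almost-sure condition of their type. \citet{SY} obtain a related characterization for experimental subjects who guess an unknown state from a finite sequence of signals. In those results, as in that of \citet{BG}, the prior is among the objects that the analyst may choose. Proposition \ref{p:prior} holds it fixed, and example \ref{x:gauss} shows that one-step consistency is then insufficient.

The device of building sample points from paths along which a rejected alternative stays rejected is taken from Borhani and Green. They protect earlier choices by giving later points geometrically smaller weights, which depends on each e-state having finitely many predecessors. Here the effects on earlier choices are made equal across alternatives, so that they cancel exactly. That is what accommodates dense orders in proposition \ref{p:nested} and ties in proposition \ref{p:prior}.

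The process $h^a_n$ is the conditional probability that the last choice of $a$ is already past. Such processes are a standard tool in the study of last-passage times; see \citet{Nik} for a survey. \citet{AY} use them to study the zero sets of continuous martingales, and condition \eqref{c1} is analogous to the saturation property in that theory.

The examples of Borhani and Green are the antecedents of section \ref{sec:conv}. In a companion article, \citet{BG2} show that a balancedness condition determines when conditioning on overlapping events agrees with a fully specified model of observation. That condition can hold on structures other than trees, so it differs from the property characterized in proposition \ref{p:conv}.

\subsection{State-independent utility}

When $A$ is finite, the utilities in section \ref{sec:filt} can be replaced by the reward for a correct guess, as in the setting of Shmaya and Yariv. Let $\bar u$ be the average of the $u_a$, and choose $\eta>0$ so small that every $p_a=1/|A|+\eta(u_a-\bar u)$ is positive. Adjoin to the sample space a parameter that equals $a$ with probability $p_a(\omega)$, given $\omega$. The distribution of the evidence is unchanged, and the posterior probability of $a$ is $\E_\pi[p_a\mid\B_n]$. Conversely, the posterior probabilities of any $A$-valued parameter have this form for some bounded $p_a$. Thus \eqref{c1} and \eqref{c2} also characterize the sequences of sets of posterior modes that are compatible with a given distribution of evidence.

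\subsection{What is left open}

No characterization of rational plans is offered here for arbitrary overlapping structures. On a finite one, \eqref{sceu} amounts to a finite system of linear inequalities, to which the cancellation method of \citet{Scott} applies. Proposition \ref{p:conv} has been proved only for countable structures with finite histories. Finally, proposition \ref{p:nested} allows any order type but lets the prior be chosen, whereas proposition \ref{p:prior} fixes the prior but requires discrete time. The case of a prescribed prior on a continuous-time filtration is covered by neither.

\begin{thebibliography}{99}

\bibitem[Az\'ema and Yor(1992)]{AY}
J.~Az\'ema and M.~Yor. Sur les z\'eros des martingales continues. In \emph{S\'eminaire de Probabilit\'es XXVI}, Lecture Notes in Mathematics 1526, pages 248--306. Springer, 1992.

\bibitem[Borhani and Green(2016)]{BG}
F.~Borhani and E.~J. Green. A parsimonious theory of evidence-based choice. arXiv:1602.07586, 2016. Citations are to the version of February 2018.

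\bibitem[Borhani and Green(2018)]{BG2}
F.~Borhani and E.~J. Green. Identifying the occurrence or non occurrence of cognitive bias in situations resembling the Monty Hall problem. arXiv:1802.08935, 2018.

\bibitem[Green and Park(1996)]{GP}
E.~J. Green and I.-U. Park. Bayes contingent plans. \emph{Journal of Economic Behavior and Organization}, 31:225--236, 1996.

\bibitem[Kallenberg(2002)]{Kal}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[Kechris(1995)]{Kec}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Nikeghbali(2006)]{Nik}
A.~Nikeghbali. An essay on the general theory of stochastic processes. \emph{Probability Surveys}, 3:345--412, 2006.

\bibitem[Savage(1972)]{Savage}
L.~J. Savage. \emph{The Foundations of Statistics}. Dover, second edition, 1972. First edition 1954.

\bibitem[Scott(1964)]{Scott}
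D.~Scott. Measurement structures and linear inequalities. \emph{Journal of Mathematical Psychology}, 1:233--247, 1964.

\bibitem[Shmaya and Yariv(2016)]{SY}
E.~Shmaya and L.~Yariv. Experiments on decisions under uncertainty: A theoretical framework. \emph{American Economic Review}, 106(7):1775--1801, 2016.

\end{thebibliography}

\end{document}
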